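# The number of modes created by a skew-normal kernel, with application in clustering

Claude

*Autonomous unpublished manuscript*

**Abstract**

Density-based clustering takes its groups from the modes of a kernel density estimator (KDE). On the real line, smoothing with the normal kernel never adds a mode to the population. We ask how many modes the skew-normal kernel can add. Let $M(k,\lambda)$ be the largest number of modes of the expected univariate KDE, with fixed bandwidth and slant $\lambda$, over all populations with at most $k$ modes. We prove that $M(k,\lambda)$ has exact order $k^2$ for every $\lambda\neq0$, and exact order $k+\lambda^2k^2$ uniformly over bounded slants. As $k\to\infty$ it is at least $(0.311-o(1))\lambda^2k^2$, where the constant comes from a complex zero of the normal distribution function. The quadratic order holds for every non-normal kernel that is the convolution of a normal density with a strongly log-concave one. For $t$ and skew-$t$ kernels there is no finite bound, even when $k=1$.

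*Keywords:* Asymmetric kernels, Chebyshev systems, Density-based clustering, Number of modes, Renewal density, Skew-normal distribution.

## 1 Introduction

In density-based clustering each group corresponds to a mode of the density, so the number of groups need not be specified in advance (Azzalini and Torelli, 2007; Chacón, 2015). At a given bandwidth, however, a KDE estimates the convolution of the population with the kernel (Rinaldo and Wasserman, 2010). Any mode that this convolution adds is a false cluster, and no amount of data removes it.

On the real line the normal kernel adds none, a fact which underlies the test of Silverman (1981). Salehi et al (2024) replace it by skew-normal (SN) and skew-$t$ (ST) kernels and use the resulting estimator in the `pdfCluster` algorithm. This raises a question: *if the population has $k$ clusters, how many can it have after smoothing with a skew kernel?*

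The classical theory gives qualitative answers. Ibragimov (1956) proved that a kernel preserves unimodality exactly when it is log-concave, and the SN density is log-concave (Azzalini, 1985). Schoenberg (1950) classified the kernels that never increase the number of sign changes; see also Karlin (1968). An SN density with nonzero slant is not among them, because its Laplace transform has zeros. Sato (1993) showed that a convolution of unimodal laws can have any number of modes, and Hall et al (2004) studied mode counts for compactly supported kernels.

The quantitative results use information other than the number of population modes. Améndola et al (2017) and Nguyen (2026) bound the modes of a finite normal mixture in terms of its number of components. Closest to our problem, a unit-variance normal mixture with means in $[-a,a]$ has $O(a^2)$ modes (Dytso et al, 2020; Polyanskiy and Wu, 2020), and Kashyap and Krishnapur (2020) showed that this order is attained. We borrow their idea of placing a small ripple on a nearly flat stretch. A population with $k$ modes has neither finitely many components nor a support of bounded length, so these upper bounds do not apply. We know of no earlier finite bound for the SN kernel, even for $k=2$.

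We show that for every nonzero slant the worst case has exact order $k^2$. The SN kernel therefore never splits a single cluster, yet up to a constant factor it can square their number.

Section 2 formulates the problem, and Section 3 solves it for the SN kernel. Section 4 treats other kernels, including the ST. Section 5 discusses the scope of the results. The longer proofs are collected in the Appendix.

## 2 Modes of a KDE with a skew kernel

Let $X_1,\dots,X_n$ be a sample from a density $f$ on $\mathbb R$. The univariate estimator of Salehi et al (2024) is

$$\hat f(x)=\frac1{nh}\sum_{i=1}^n\kappa\Big(\frac{x-X_i}{h}\Big),$$

where in the SN case

$$\kappa(z)=2\phi(z)\Phi(\lambda z). \tag{1}$$

Here $\phi$ and $\Phi$ are the standard normal density and distribution function. We write $\phi_\tau$ for the $N(0,\tau^2)$ density. For $\lambda\ge0$, (1) is, up to scale, the density of $\lambda|Z_1|+Z_2$ with $Z_1,Z_2$ independent standard normal variables (Henze, 1986). We hold $h$ and $\lambda$ fixed.

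The number of modes $N(g)$ of a continuous function $g$ is the supremum of those $r$ for which there are points $x_0<\dots<x_{2r}$ with

$$g(x_{2j-1})>\max\{g(x_{2j-2}),g(x_{2j})\},\qquad j=1,\dots,r.$$

This counts local maxima, a flat top being counted once. Let $S(g)$ be the number of sign changes of $g$, ignoring zero values. Both $N$ and $S$ are lower semicontinuous under pointwise convergence. A $C^1$ density with finitely many modes satisfies $S(f')=2N(f)-1$ and $f'\in L^1$.

Define

$$M_\kappa(k)=\sup\{N(\mathrm E\hat f):\ f\text{ is a }C^1\text{ density},\ N(f)\le k\},$$

and write $M(k,\lambda)$ when $\kappa$ is given by (1). Rescaling $f$ shows that $M_\kappa(k)$ depends neither on $h$ nor on the scale of $\kappa$. We may therefore take $\mathrm E\hat f=\kappa*f$. By reflection we may also take $\lambda\ge0$.

Widely separated bumps give $M(k,\lambda)\ge k$. The classical results quoted above give

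$$M(k,0)=k,\qquad M(1,\lambda)=1.$$

Our examples will be unnormalized and may have jumps or an atom. These can be replaced by steep ramps and a narrow bump with the same monotone pieces. Since $\kappa$ is bounded and continuous, lower semicontinuity shows that the modes exhibited for $\kappa*f$ survive this replacement.

The letters $c$ and $C$ denote positive constants whose values may change. They are absolute unless stated otherwise.

## 3 Finding the largest number of modes

### 3.1 Upper bound

The upper bound uses only the following structure of the kernel:

$$\kappa=\phi_\tau*K*\phi_\tau,\qquad \tau\ge1,\qquad -1\le(\log K)''\le-\beta<0, \tag{2}$$

where $K$ is a positive $C^2$ density. Let $u\not\equiv0$ be continuous and compactly supported, with $S(u)\le m$ and $m\ge1$. It plays the role of $f'$. Put

$$v=\phi_\tau*u,\qquad V=K*v,\qquad A=K*|v|,$$

so that $\kappa*u=\phi_\tau*V$ and $|V|\le A$.

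We use the three factors in (2) one at a time. The first gives $|v|$ a regular form, however irregular $u$ may be.

**Lemma 1** *The function $v$ has at most $m$ real zeros. Moreover, $|v|$ is a sum of at most two functions $\rho_i=|P_i|e^{b_i}$. Each $P_i$ is a nonzero polynomial of degree at most $m$ with only real zeros. Each $b_i$ is smooth, with $b_i''\ge-\tau^{-2}$ and $b_i(y)=O(1+y^2)$.*

The second factor confines all serious cancellation to a set of length $O(m/\beta)$, whatever the length of the support of $u$.

**Lemma 2** *Under (2), there is a set $\mathcal Z$ of at most $Cm/\beta$ integers such that $|V|\ge A/2$ outside $E=\bigcup_{z\in\mathcal Z}[z-\frac12,z+\frac12]$.*

Inside $E$ we have no count of the oscillations of $V$. The third factor limits how many of them survive.

**Lemma 3** *Under (2),*

$$S(\kappa*u)\le C\Big(\frac m\beta+\frac{m^2}{\beta^2\tau^2}\Big). \tag{3}$$

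**Proof** The three lemmas are proved in the Appendix.

### 3.2 Lower bound

Up to scale and normalization, the SN kernel with $\lambda>0$ is $\phi_{1/\lambda}*H$, where $H(x)=e^{-x^2/2}1_{\{x\ge0\}}$. On $[0,\infty)$, $H$ is also the survival function of the Rayleigh density $q(x)=xH(x)$. Let

$$U=\delta_0+r(y)\,dy,\qquad r=\sum_{j\ge1}q^{*j},$$

be the corresponding renewal measure. The standard renewal identity states that

$$H*U=1\quad\text{on }(0,\infty). \tag{4}$$

Thus half-normal smoothing flattens $U$ exactly. The next lemma shows that the modes of $U$ are asymptotically evenly spaced.

**Lemma 4** *Among the zeros of the entire function $\Phi$ in the upper half-plane, exactly one has least real part. Denote it by $z_0=x_0+iy_0$. Then $x_0>0$.*

*The restriction of $r$ to $[0,\infty)$ extends to an entire function, $r(0)=0$, $r'(0)=1$, and $r$ has a positive limit at infinity. For some complex $\alpha\ne0$, as $y\to\infty$,*

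$$r'(y)=\operatorname{Re}(\alpha e^{-z_0y})+o(e^{-x_0y}),\qquad r''(y)=-\operatorname{Re}(\alpha z_0e^{-z_0y})+o(e^{-x_0y}). \tag{5}$$

Numerically, $z_0\approx1.9160+2.8164\,i$ (Olver et al, 2010, Section 7.13).

A piece of $U$ with $k$ modes is therefore flattened over a length of about $2\pi k/y_0$. A very small perturbation leaves its number of modes essentially unchanged, but determines the shape of the smoothed density on that stretch.

**Lemma 5** *For every $\varepsilon\in(0,1)$ there is $C_\varepsilon$ such that*

$$M(k,\lambda)\ge(1-\varepsilon)\frac{\pi^2}{4y_0^2}\lambda^2k^2\qquad\text{whenever }k\ge C_\varepsilon\text{ and }\lambda^2k\ge C_\varepsilon .$$

*In addition, $M(2,\lambda)\ge c\lambda^2$ for all $\lambda$.*

**Proof** Both lemmas are proved in the Appendix.

### 3.3 The order of the number of modes

**Theorem 1** *There are absolute constants $c,C>0$ such that, for all $k\ge2$ and $\lambda\in\mathbb R$,*

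$$c\,(k+\lambda^2k^2)\ \le\ M(k,\lambda)\ \le\ C\{k+\lambda^2(1+\lambda^2)k^2\}. \tag{6}$$

*Hence $M(k,\lambda)$ has exact order $k^2$ for each $\lambda\ne0$, and exact order $k+\lambda^2k^2$ uniformly over any bounded set of slants. Furthermore,*

$$\liminf_{k\to\infty}\frac{M(k,\lambda)}{k^2}\ \ge\ \frac{\pi^2\lambda^2}{4y_0^2}\approx0.311\,\lambda^2. \tag{7}$$

**Proof** The case $\lambda=0$ is classical, so let $\lambda>0$. Take $\tau=\max(1,1/\lambda)$ and $\sigma^2=1+2\tau^2$. Rescale $\kappa$ to be the density of $\lambda\sigma|Z_1|+\sigma Z_2$. Then $\kappa=\phi_\tau*K*\phi_\tau$, where $K$ is the density of $\lambda\sigma|Z_1|+Z_2$.

Since $K$ is a mixture of unit-variance normal densities, $(\log K)''\ge-1$. Since $K$ is an SN density with squared scale $1+\lambda^2\sigma^2$ and $\Phi$ is log-concave, (2) holds with

$$1/\beta=1+\lambda^2\sigma^2\le3(1+\lambda^2).$$

Let $N(f)\le k$. Apply (3) with $m=2k-1$ to $f'$ multiplied by continuous, compactly supported cutoffs increasing to $1$. By lower semicontinuity, (3) also bounds $S((\kappa*f)')$. As $(1+\lambda^2)\tau^{-2}\le2\lambda^2$, this gives the upper bound in (6).

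For the lower bound, let $C_0$ be the constant of Lemma 5 for $\varepsilon=1/2$. If $\lambda^2k<C_0$, the bound $M(k,\lambda)\ge k$ suffices. Otherwise use the first part of Lemma 5 when $k\ge C_0$, and $M(k,\lambda)\ge M(2,\lambda)\ge c\lambda^2$ when $k<C_0$. Letting $\varepsilon\to0$ in Lemma 5 gives (7). ∎

**Remark 1** The worst-case number of clusters is of the same order as the true number exactly when $\lambda^2k$ stays bounded ($k\ge2$). There is also a sharp difference between one cluster and two: $M(1,\lambda)=1$ for every slant, whereas $M(2,\lambda)\ge c\lambda^2$.

**Remark 2** The false clusters also appear in the estimator itself. Apply the strong law of large numbers at the finitely many points that exhibit the modes of $\mathrm E\hat f$. With $h$ and $\lambda$ fixed, this gives $\liminf_nN(\hat f)\ge N(\mathrm E\hat f)$ almost surely.

## 4 Clustering via other kernels

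Call a density $\eta$ strongly log-concave if $e^{ax^2}\eta(x)$ is log-concave for some $a>0$. The half-normal density is one example. Among the kernels built from such densities, no growth rate lies between linear and quadratic.

**Theorem 2** *Let $\kappa=\phi_\sigma*\eta$, where $\sigma>0$ and $\eta$ is strongly log-concave. If $\kappa$ is normal, then $M_\kappa(k)=k$. Otherwise there are $c_\kappa,C_\kappa>0$ such that $c_\kappa k^2\le M_\kappa(k)\le C_\kappa k^2$ for all $k\ge1$.*

The other two kernels compared by Salehi et al (2024), the $t_7$ and the ST, have polynomial tails. For completeness we record an elementary fact in the spirit of Sato (1993).

**Proposition 1** *If $\kappa$ is a $t$ or ST density with finite degrees of freedom and finite slant, then $M_\kappa(1)=\infty$.*

**Proof** Both statements are proved in the Appendix.

## 5 Conclusion and discussion

The univariate kernels used by Salehi et al (2024) fall into three classes.

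| Kernel | Most modes from a unimodal population | Most modes from a population with $k$ modes |
|---|---|---|
| Normal | $1$ | $k$ |
| SN with $\lambda\neq0$ | $1$ | exact order $k^2$ |
| $t$ and ST | unbounded | unbounded |

With the normal kernel, every mode of $\mathrm E\hat f$ certifies a mode of the population. With a given nonzero slant, $r$ modes of $\mathrm E\hat f$ certify only of order $\sqrt r$ of them, and this cannot be improved.

These are worst-case results in one dimension with a fixed bandwidth. The false modes in our SN examples are extremely shallow, and we do not claim that they are typical of real data.

Two points remain unresolved. The two sides of (6) differ by a factor of order $\lambda^2$ as $|\lambda|\to\infty$. We also expect the limit in (7) to exist and to equal the stated constant, but we have not proved this.

## Appendix

### Proof of Lemma 1

For a continuous, compactly supported $g\not\equiv0$ with finitely many sign changes, put $\tilde g(t)=\int e^{ty}g(y)\,dy$. If $\tilde g(a)=0$, integration by parts gives

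$$\tilde g(t)=(t-a)\tilde g_1(t),\qquad g_1(y)=-e^{-ay}\int_{-\infty}^ye^{as}g(s)\,ds .$$

Here $g_1$ has compact support, and $S(g_1)\le S(g)-1$ by Rolle's theorem. Iterating this classical step gives two facts.

(a) $\tilde g$ has at most $S(g)$ real zeros, counted with multiplicity.

(b) If it has exactly $S(g)$, it is the product of a real-rooted polynomial of degree $S(g)$ and the transform of a nonnegative function. The latter factor is log-convex.

We have $v(y)=\phi_\tau(y)\tilde g(y/\tau^2)$ with $g(s)=u(s)e^{-s^2/(2\tau^2)}$. By (a), $v$ has at most $m$ zeros. Divide out all the real zeros to write $\tilde g=P\tilde w$, where $P$ is real-rooted, $\tilde w>0$ on $\mathbb R$, and $d:=S(w)\le m-\deg P$. If $d=0$, the lemma follows.

For $d>0$ we use the following theorem of Karlin (1963); see also Karlin and Studden (1966, Chapter II, Section 10).

> Let $\mathcal T$ be a $(2\ell+1)$-dimensional space of continuous functions on a compact interval, $\ell\ge1$, in which every nonzero element has at most $2\ell$ zeros. Then every strictly positive element of $\mathcal T$ is a sum $F_*+F^*$ of two nonnegative elements of $\mathcal T$. The function $F_*$ vanishes at $\ell$ interior points, and $F^*$ vanishes at $\ell-1$ interior points and at both endpoints.

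Split the line into consecutive intervals $I_0,\dots,I_d$ on which $w$ has alternating weak signs and is not identically zero. Put $Q_j(t)=\int_{I_j}e^{ty}|w(y)|\,dy$. Then $Q_d$ dominates all the others as $t\to\infty$, and $Q_0$ does so as $t\to-\infty$. Since $\tilde w>0$, the function $w$ is nonnegative on $I_0$ and on $I_d$. Hence $d=2\ell$ is even.

The functions $Q_j/\sum_iQ_i$ extend continuously to the compact interval $[-\infty,\infty]$. A combination with coefficients $a_j$ vanishes at $-\infty$ exactly when $a_0=0$, and at $+\infty$ exactly when $a_d=0$. By (a), a nontrivial combination has fewer finite zeros than nonzero coefficients. It therefore has at most $d$ zeros in $[-\infty,\infty]$, and Karlin's theorem applies to $\tilde w/\sum_iQ_i$.

Multiplying back, we obtain $\tilde w=F_*+F^*$ with both terms nonnegative. Their real zeros are at least double. Thus $F_*$ is a combination of $Q_0,\dots,Q_d$ with at least $d$ real zeros, and $F^*$ is a combination of $Q_1,\dots,Q_{d-1}$ with at least $d-2$. By (a) and (b), each nonzero term is the modulus of a real-rooted polynomial of degree at most $d$ times a log-convex transform. The logarithm of such a transform is $O(1+|t|)$.

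Multiplying by $|P|$, putting $t=y/\tau^2$ and restoring the factor $\phi_\tau(y)$ completes the proof. ∎

### Proof of Lemma 2

Consider the probability measures

$$\pi_w(dy)=|v(y)|K(w-y)\,dy/A(w).$$

Let $\mathcal L$ be the set of integers $l$ for which $[l,l+1)$ contains a zero of $v$, so that $|\mathcal L|\le m$. Put

$$J_l=\{w:\ \pi_w((-\infty,l+1])\ge\tfrac18\ \text{ and }\ \pi_w([l,\infty))\ge\tfrac18\}.$$

Suppose $w$ lies in no $J_l$ with $l\in\mathcal L$. At every zero of $v$, the distribution function of $\pi_w$ is then below $1/8$ or above $7/8$. So one of the intervals into which the zeros divide the line has mass above $3/4$, and $|V(w)|\ge A(w)/2$.

It remains to bound the diameter of $J_l$. Suppose that $w-T$ and $w+T$ lie in $J_l$, with $T\ge0$, and let $I=(l-1,l+2)$. We bound $\pi_w(I^c)$ from above and from below.

By (2), the logarithmic derivative of $y\mapsto K(w+T-y)/K(w-y)$ is at least $\beta T$. Therefore

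$$\frac{\pi_w([l+2,\infty))}{\pi_w((-\infty,l+1])}\le e^{-\beta T}\,\frac{\pi_{w+T}([l+2,\infty))}{\pi_{w+T}((-\infty,l+1])}\le8e^{-\beta T}.$$

The same argument with $w-T$ controls the left tail, and so

$$\pi_w(I^c)\le16e^{-\beta T}. \tag{8}$$

For the opposite bound, put

$$d_l=1+\sum_z\frac1{1+(l-z)^2},$$

where $z$ runs over the at most $2m$ zeros of the polynomials $P_i$, with multiplicity. Fix $i$ and write $\rho(y)=\rho_i(y)K(w-y)=|P_i(y)|e^{b(y)}$. By (2) and Lemma 1, $b''\ge-2$. For $s\in[3,4]$, away from the zeros,

$$\log\rho(y)\le\frac{\log\rho(y+s)+\log\rho(y-s)}2+16+\frac12\sum_{P_i(z)=0}\log\frac{(y-z)^2}{|(y-z)^2-s^2|}.$$

The function $t\mapsto\int_3^4\log(t^2/|t^2-s^2|)\,ds$ is bounded above and is $O(t^{-2})$ at infinity, so it is at most $C/(1+t^2)$. If $y\in I$, then $y\pm s\notin I$. Integrating over $s$ and using Jensen's inequality gives

$$\rho(y)\le e^{Cd_l}\int_{I^c}\rho,\qquad y\in I.$$

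Integrating over $I$ and summing over $i$, we get $\pi_w(I)\le3e^{Cd_l}\pi_w(I^c)$. Together with (8), this yields $T\le Cd_l/\beta$.

Thus $J_l$ meets at most $Cd_l/\beta$ of the intervals $[z-\frac12,z+\frac12]$, $z\in\mathbb Z$. Finally, $\sum_{l\in\mathbb Z}\{1+(l-z)^2\}^{-1}\le C$ for every real $z$, so $\sum_{l\in\mathcal L}d_l\le Cm$. ∎

### Proof of Lemma 3

We construct a real-rooted polynomial $P$ such that

$$G_P(x):=\int P(w)V(w)\exp\Big(\frac{xw}{\tau^2}-\frac{w^2}{2\tau^2}\Big)dw>0\qquad\text{for all real }x. \tag{9}$$

This suffices for the following reason. The function $G_1$ has the same zeros as $\kappa*u$. The operator $\tau^2\,d/dx-z$ multiplies the integrand by $w-z$, and by Rolle's theorem it lowers the number of real zeros by at most one. Hence (9) implies $S(\kappa*u)\le\deg P$.

*The polynomial.* Let $p=\max(m,|\mathcal Z|)\le Cm/\beta$ and $\mu=\lceil10+40p/\tau^2\rceil$. Take

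$$P(w)=\pm\prod_{z\in\mathcal Z}(w-z)^{\mu_z},\qquad\mu_z\in\{\mu,\mu+1\}.$$

The function $V$ has constant sign on each component of $E^c$, and consecutive components are separated by a point of $\mathcal Z$. We can therefore choose the parities and the overall sign so that $PV>0$ on $E^c$. Also $\deg P\le p(\mu+1)$, which is bounded by the right side of (3).

*An averaging operator.* Put $R=4p$ and

$$\gamma(s)=\frac1\pi\Big(\frac1{s^2+1}+\frac1{s^2+R^2}-\frac2{s^2+4R^2}\Big).$$

This is an even probability density with second moment $3R-1$. Define

$$\mathcal DF(w)=\int F(w+s)\gamma(s)\,ds-F(w).$$

If $b''\ge-\tau^{-2}$, then $\mathcal Db\ge-3R/(2\tau^2)$. The mean of $\log|t+s|$ under a Cauchy law of scale $a$ is $\frac12\log(t^2+a^2)$, so

$$\mathcal D\log|t|=\frac12\log(1+t^{-2})+\frac1{2R}\log\frac{t^2+R^2}{t^2+4R^2}\ \ge\ \frac12\log(1+t^{-2})-\frac1R. \tag{10}$$

By Lemma 1, it follows that $\mathcal D\log\rho_i\ge-m/R-3R/(2\tau^2)$ away from the zeros of $P_i$.

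The same bound holds for $\log A$. To see this, let the random pair $(\iota,Y)$ have density $\rho_i(y)K(w-y)/A(w)$. Then

$$\log\frac{A(w+s)}{A(w)}=\log\mathrm E\frac{\rho_\iota(Y+s)}{\rho_\iota(Y)}\ge\mathrm E\log\frac{\rho_\iota(Y+s)}{\rho_\iota(Y)},$$

and we integrate against $\gamma$. Fubini's theorem applies because $\log\rho_i$ has quadratic growth and only logarithmic singularities, while $Y$ has a bounded density with Gaussian tails.

*Verification of (9).* Fix $x$ and put

$$F(w)=\log|P(w)|+\log A(w)+\frac{xw}{\tau^2}-\frac{w^2}{2\tau^2}.$$

Every $w\in E\setminus\mathcal Z$ is within $1/2$ of a zero of $P$ of multiplicity at least $\mu$. For such $w$, (10) and the bounds above give

$$\mathcal DF(w)\ge\frac\mu2\log5-\frac{p(\mu+1)+m}R-\frac{3R}{\tau^2}\ge0.3\mu-\frac14-\frac{12p}{\tau^2}\ge2 .$$

Jensen's inequality gives $e^{F(w)}\le e^{-2}\int e^{F(w+s)}\gamma(s)\,ds$. Integrating over $E$, we obtain $\int_Ee^F\le e^{-2}\int_{\mathbb R}e^F$. By Lemma 2 and $|V|\le A$,

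$$G_P(x)\ge\frac12\int_{E^c}e^F-\int_Ee^F\ge\frac{1-3e^{-2}}2\int_{\mathbb R}e^F>0.\qquad∎$$

### Proof of Lemma 4

Write

$$\mathcal H(s)=\int_0^\infty e^{-sx}H(x)\,dx=\sqrt{2\pi}\,e^{s^2/2}\Phi(-s).$$

Repeated integration by parts gives

$$\mathcal H(s)=s^{-1}-s^{-3}+O(|s|^{-5}) \tag{11}$$

as $|s|\to\infty$, uniformly in each half-plane $\operatorname{Re}s\ge-a$. Each such half-plane therefore contains only finitely many zeros.

Zeros exist, since otherwise Hadamard's theorem would make $\Phi$ the exponential of a polynomial. They are non-real, and they are simple because $\Phi'=\phi$ never vanishes.

We next use an elementary fact. If $g$ is positive, $C^1$ and strictly monotone on $[a,b]$, and $\omega\neq0$ is real, then $\int_a^bg(t)e^{-i\omega t}dt\ne0$. Indeed, integration by parts gives

$$\Big|\omega\int_a^bge^{-i\omega t}dt\Big|\ge|g(a)-g(b)|-\Big|\int_a^bg'e^{-i\omega t}dt\Big|>0 .$$

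The same holds for $b=\infty$ if $g$ is integrable.

Taking $g(t)=e^{-t\operatorname{Re}s}H(t)$ shows that $\mathcal H$ has no zero with $\operatorname{Re}s\ge0$. So all zeros of $\Phi$ have positive real part. For $x>0$ and $0<a<b$, the same fact gives

$$\Phi(x+ib)-\Phi(x+ia)=i\phi(x)\int_a^be^{t^2/2}e^{-ixt}dt\ne0 .$$

Hence no two zeros in the upper half-plane have the same real part. This proves the claims about $z_0$.

The convolution powers $q^{*j}$ extend to entire functions, by integration along segments. If $|ze^{-z^2/2}|\le B$ on a disc centered at $0$, then $|q^{*j}(z)|\le B^j|z|^{j-1}/(j-1)!$ there. So $r$ extends to an entire function. On the positive axis the same estimate gives $r(y)\le e^y$. The equation $r=q+q*r$ then shows that $r(0)=0$, $r'(0)=1$, and $r',r''=O(e^y)$.

The Laplace transform of $q$ is $1-s\mathcal H(s)$, so that of $U$ is $1/\{s\mathcal H(s)\}$. This also proves (4). The transforms of $r'$ and $r''$ are, respectively,

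$$\frac1{\mathcal H(s)}-s\qquad\text{and}\qquad\frac s{\mathcal H(s)}-s^2-1 .$$

By (11), the second is $O(|s|^{-2})$ in each half-plane. Moving the line of inversion just past the poles $-z_0$ and $-\bar z_0$ gives the second formula in (5), with $\alpha=2/\mathcal H'(-z_0)$ and an exponentially smaller error.

Integration gives the first formula up to an additive constant. That constant is zero, because the transform of $r'$ is regular at $0$. Finally, $r(\infty)=\int_0^\infty r'=1/\mathcal H(0)>0$. ∎

### Proof of Lemma 5

*Step 1: a family of populations.* Let $Y>0$ and $L\ge4Y$, and let $\theta$ be smooth and zero on $(-\infty,Y]$. Put

$$f_\theta=(U+U*\theta')\,1_{[0,L]} .$$

Since $H$ vanishes on the negative axis, (4) gives

$$H*f_\theta=1+\theta\quad\text{on }(0,L]. \tag{12}$$

The perturbation $U*\theta'=\theta'+r'*\theta$ vanishes on $(-\infty,Y]$. As $r'\in L^1$, its $C^2$ norm is at most $C\|\theta\|_{C^3}$.

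Call $\theta$ *admissible* if $\|\theta\|_{C^3}\le c_1e^{-x_0L}$, where $c_1$ is a small absolute constant. We use two choices of $(Y,L)$. In both, $Y$ is an absolute constant. Since $r$ is bounded away from zero on $[Y,\infty)$, every admissible $f_\theta$ is nonnegative.

(i) Fix $L$ so small that $r'>0$ on $[0,L]$, and put $Y=L/4$. An admissible $f_\theta$ consists of an atom followed by an increasing density, so it has two modes.

(ii) Fix $Y$ large and let $L\ge4Y$ be arbitrary. By (5), on $[Y,L]$ the function $e^{x_0y}f_\theta'(y)$ is close in $C^1$ to a sinusoid of amplitude $|\alpha|$ and frequency $y_0$. It therefore has at most $y_0L/\pi+C$ zeros there. On $(0,Y]$ we have $f_\theta'=r'$, which has finitely many zeros. So $f_\theta$ has at most $y_0L/(2\pi)+C_1$ modes, with $C_1$ absolute.

*Step 2: choosing the perturbation.* Let $\lambda>0$ and let $w_0$ be the midpoint of $[2Y,L]$. Put

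$$a=\lambda(L/2-Y),\qquad J=\lfloor(1-\varepsilon)a^2/2\rfloor .$$

Assume that $\lambda^2L$ exceeds a sufficiently large constant depending on $\varepsilon$. Then $a$ is large, $\lambda\le Ca$, and $a^2\ge\lambda^2L^2/16$ is a large multiple of $L$.

Let $\psi_j$ be the orthonormal Hermite functions, so that $\psi_j(t)$ is $e^{-t^2/2}$ times a polynomial of degree $j$. Mehler's formula gives

$$\psi_j(t)^2\le C_\xi\exp(2j\xi-t^2\tanh\xi)\qquad\text{for every }\xi>0.$$

Choosing $\xi$ with $\tanh\xi>(1-\varepsilon/2)\xi$, we obtain

$$\Delta:=\max_{j<J}\int_{|t|>a}|\psi_j(t)|\,dt\le C_\varepsilon e^{-c_\varepsilon a^2}. \tag{13}$$

Fix a smooth $\chi$ equal to $0$ on $(-\infty,Y]$ and to $1$ on $[2Y,\infty)$. For $\mathbf b=(b_0,\dots,b_{J-1})\in\mathbb R^J$, put

$$\theta_{\mathbf b}(w)=\chi(w)\sum_{j<J}b_j\psi_j(\lambda(w-w_0)).$$

The bound $|\psi_j|\le1$ and the recurrence for $\psi_j'$ give $\|\theta_{\mathbf b}\|_{C^3}\le Ca^8|\mathbf b|_\infty$. By (13), $\theta_{\mathbf b}$ is admissible whenever $|\mathbf b|_\infty\le4\Delta$.

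Write

$$D_{\mathbf b}(t):=(H*f_{\theta_{\mathbf b}})(w_0+t/\lambda)-1=\sum_{j<J}b_j\psi_j(t)+e_{\mathbf b}(t).$$

By (12), $e_{\mathbf b}$ vanishes on $[-a,a]$. It is affine in $\mathbf b$, with $|e_{\mathbf 0}|\le1$ and $|e_{\mathbf b}-e_{\mathbf 0}|\le Ca^8|\mathbf b|_\infty$.

Consider the affine map $\mathbf b\mapsto(\int D_{\mathbf b}\psi_j)_{j<J}$, using the maximum norm. Its constant term has norm at most $\Delta$, and its linear part is within $Ca^8\Delta\le1/2$ of the identity. Hence every vector of norm at most $\Delta$ is attained at some $|\mathbf b|_\infty\le4\Delta$.

*Step 3: counting modes.* The smoothed population $g=\phi_{1/\lambda}*H*f_{\theta_{\mathbf b}}$ satisfies

$$\frac{g(w_0+x/\lambda)-1}{\phi(x)}=\int e^{xt}e^{-t^2/2}D_{\mathbf b}(t)\,dt .$$

The first $J$ Taylor coefficients of the right side at $x=0$ are an invertible linear function of $(\int D_{\mathbf b}\psi_j)_{j<J}$. By Step 2, we can prescribe as its Taylor polynomial any polynomial of degree below $J$ with sufficiently small coefficients. The remainder is $O(|x|^J)$, uniformly for $|\mathbf b|_\infty\le4\Delta$.

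Prescribe a fixed small multiple of $\prod_{j=1}^{J-1}(x-j\zeta)$, and take $\zeta>0$ small. At the $J$ points $x=(j+\frac12)\zeta$, $0\le j<J$, this polynomial alternates in sign and has order $\zeta^{J-1}$. The remainder there is $O(\zeta^J)$. So $g-1$ alternates in sign at $J$ points, and

$$N(g)\ge\lfloor J/2\rfloor\ge(1-\varepsilon)a^2/4-1 .$$

In case (i) this gives $M(2,\lambda)\ge c\lambda^2$ for large $\lambda$. For bounded $\lambda$ the same inequality follows from $M(2,\lambda)\ge2$.

In case (ii) take $L=2\pi(k-C_1)/y_0$, so that $a=\lambda\{\pi k/y_0-O(1)\}$. Adjusting $\varepsilon$ gives the first assertion. ∎

### Proof of Theorem 2

In this proof constants may depend on $\kappa$. The normal case is classical.

Rescale so that $\sigma^2=3$, and put $K=\phi*\eta$. Then $(\log K)''\ge-1$. Convolution preserves strong log-concavity (Saumard and Wellner, 2014), so (2) holds with $\tau=1$ and some $\beta>0$. The upper bound follows from Lemma 3 as in Theorem 1.

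For the lower bound, note that $\kappa(x)\le Ce^{-cx^2}$. Hence $\mathcal K(s)=\int e^{-sx}\kappa(x)\,dx$ is entire, with $|\mathcal K(s)|\le Ce^{C|s|^2}$. Since $\kappa$ is not normal, Hadamard's theorem gives a zero $s_0=a+ib$, and necessarily $b\neq0$.

We use the minimum modulus theorem (Levin, 1980, Chapter I, Theorem 11) in the following form. If $G$ is entire and $G(0)=1$, then

$$\log|G(z)|\ge-C\log\max_{|\zeta|=2eR}|G(\zeta)|$$

for $|z|\le R$, outside discs whose radii sum to at most $R/8$. Taking $R=2\varepsilon L$, we find $\omega\in[\varepsilon L,2\varepsilon L]$ with

$$|\mathcal K(i\omega)|\ge e^{-C_2(1+\varepsilon^2L^2)},$$

where $C_2$ does not depend on $\varepsilon\in(0,1)$ or on $L$.

For large $L$, put $\varrho=e^{-(2|a|+1)L}$ and

$$f(y)=\big\{2+e^{-|a|L}\operatorname{Re}e^{s_0y}+\varrho\cos\omega y\big\}1_{[-L,L]}(y).$$

On $(-L,L)$, the function $e^{|a|L-ay}f'(y)$ differs by $o(1)$ in $C^1$ from a fixed sinusoid of frequency $|b|$. So $f$ has at most $CL$ modes.

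Convolution with $\kappa$ annihilates $e^{s_0y}$. Consequently, uniformly for $|x|\le L/2$,

$$(\kappa*f)(x)=2+\varrho\operatorname{Re}\{\mathcal K(i\omega)e^{i\omega x}\}+O(e^{-c_2L^2}),$$

where the error comes from the truncation at $\pm L$.

Choose $\varepsilon$ with $C_2\varepsilon^2<c_2/2$. For large $L$ the amplitude of the oscillating term exceeds the error, so $N(\kappa*f)\ge\omega L/(2\pi)-2\ge cL^2$. This proves the lower bound for large $k$. Decreasing $c_\kappa$ covers the remaining values. ∎

### Proof of Proposition 1

The kernel is positive and continuous, vanishes at $\pm\infty$, and satisfies $\kappa(x-y)/\kappa(x)\to1$ as $x\to\infty$ for each $y$. Put

$$g_j(x)=\kappa(x)-\sum_{i\le j}2^{-i}\kappa(x-y_i),$$

and choose $0=x_0<y_1<x_1<y_2<\cdots$ inductively as follows.

Take $y_j$ so large that $\kappa(y_j)<2^{-j}\kappa(0)$ and that $g_j>0$ at $x_0,\dots,x_{j-1}$. Then take $x_j$ so large that $g_j(x_j)>0$, which is possible because $g_j/\kappa\to2^{-j}$. By construction, $g_j$ is positive at $x_0,\dots,x_j$ and negative at $y_1,\dots,y_j$.

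For $L>y_j$, the step function

$$f=\Big(1-\sum_{i\le j}2^{-i}1_{(y_i,\infty)}\Big)1_{(0,L)}$$

is unimodal, and $(\kappa*f)'=g_j-2^{-j}\kappa(\cdot-L)$. For large $L$ the signs above persist. Hence $N(\kappa*f)\ge j$, and $j$ is arbitrary. ∎
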